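\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Acceleration of Linearized ADMM by Weakly Convex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth objective can be split into a convex term and a weakly convex term in many ways. We ask how much linearized ADMM (LADMM) can gain from this choice alone, and determine the answer up to absolute constants. Suppose the objective is $L$-smooth and $\sigma$-weakly convex with initial gap $\Delta$, the convex term is quadratic, and the weakly convex term is linearized. With the best splitting and the best fixed penalty, the worst-case number of iterations needed to reach a gradient of norm $\epsilon$ is
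\[
\Theta\big(\sigma^{1/3}L^{2/3}\Delta/\epsilon^2+(L\Delta/\epsilon^2)^{2/3}\big),
\]
compared with $\Theta(L\Delta/\epsilon^2)$ for gradient descent. This order is attained by the convex term $\frac L2\|\x\|^2$ and a penalty slightly above $L$ divided by the golden ratio. The lower bound also holds for every momentum method with constant nonnegative weights, whatever its memory. If stationarity is measured by the Moreau envelope instead, a different fixed penalty gives the optimal complexity $O(\sqrt{\sigma L}\,\Delta/\epsilon^2)$, with no inner loop or restart.
\end{abstract}

\section{Introduction}

Splitting methods minimize a sum by treating its terms separately. The alternating direction method of multipliers (ADMM) \cite{GM} is the best-known example, and its analysis usually takes the decomposition of the objective as given. Once weakly convex terms are allowed, the decomposition becomes a design choice: any convex quadratic can be added to one term and subtracted from the other.

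This freedom appears in the work of Mei, Ke, Lou, and Ahn \cite{MKLA}, who study ADMM and linearized ADMM (LADMM) for $\zeta=f+g$, with $f$ convex and $g$ weakly convex. For the Three-Hump Camel function, they pick a convex quadratic $f$ out of the objective and linearize the remainder $g$. They compare the resulting method with gradient descent, heavy ball, and Nesterov's method, and they leave its analysis open. Their experiment suggests the question studied here:
\begin{quote}
\emph{Can the choice of splitting alone make LADMM faster than gradient descent, and if so, by how much?}
\end{quote}

Existing analyses of nonconvex ADMM and LADMM fix the splitting and take the penalty large relative to a Lipschitz constant \cite{HLR,LSG,TP,MKLA}. Accelerated versions of LADMM add extrapolation steps to the algorithm \cite{OCLP}. Closer to our question, Bayram and Selesnick \cite{BS} compare Douglas--Rachford splitting before and after a quadratic is moved between the terms of a convex sum. Momentum has also been interpreted through primal-dual updates \cite{LZ} and relaxed multiplier updates \cite{Ren}. We show that the splitting gives unmodified LADMM a constant momentum, which tends to one as the ratio of the curvature of $f$ to the penalty tends to the golden ratio.

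The question thus becomes what constant momentum achieves on $L$-smooth, $\sigma$-weakly convex functions. Gradient descent needs $\Theta(L\Delta/\epsilon^2)$ iterations to reach a gradient of norm $\epsilon$, even when $\sigma=0$ \cite{RGP}. Energy arguments for constant momentum \cite{WCP,JNJ} give the same order on this class. The optimal order $\sqrt{\sigma L}\,\Delta/\epsilon^2$ \cite{ZG} is reached by methods that solve a sequence of proximal subproblems \cite{CDHS,KMM}. For $\sigma=0$, the order $\sqrt{L\Delta}/\epsilon$ is reached with coefficients that depend on the number of remaining iterations \cite{KF}. Other accelerated guarantees need a bounded domain \cite{GL} or a Lipschitz Hessian \cite{Her,US}. To our knowledge, no constant-coefficient method was known to improve on gradient descent over the whole class, and no lower bound separated such methods from the optimal order.

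Our results are the following.
\begin{enumerate}
\item For $f=\frac L2\|\cdot\|^2$ and a penalty that produces momentum $1-\theta$, with $\sigma/L\le\theta\le1/10$, the worst-case value of $\min_{t<T}\|\nabla\zeta(\x^t)\|^2$ has exact order
\[
\frac{L\Delta}{T}\min\Big\{1,\ \theta+\frac1{\theta T}+\frac{\sigma}{L\theta^2}\Big\}
\]
(Theorems~\ref{thm:upper} and \ref{thm:each}).
\item The best worst-case value over all quadratic splittings and all penalties has exact order $\frac{L\Delta}{T}\max\{T^{-1/2},(\sigma/L)^{1/3}\}$. No momentum method with constant nonnegative weights does better (Theorem~\ref{thm:minimax}).
\item For $\theta=\sqrt{\sigma/L}$, the squared gradients of the Moreau envelope at the iterates sum to $O(\sqrt{\sigma L}\,\Delta)$ (Theorem~\ref{thm:moreau}). In this measure, a single loop with fixed parameters matches the proximal methods.
\end{enumerate}

Section~\ref{sec:form} states the algorithm and derives its momentum form. Section~\ref{sec:theory} proves the upper and lower bounds. Section~\ref{sec:camel} returns to the Three-Hump Camel function, and Section~\ref{sec:conc} concludes.

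\section{Formulation and algorithms}\label{sec:form}

We minimize a smooth weakly convex function $\zeta$ on $\mathbb R^n$. All norms of vectors are Euclidean.

\begin{definition}[smooth weakly convex function]
Let $L>0$ and $0\le\sigma\le L$. The class $\mathcal F(\sigma,L)$ consists of the differentiable functions $\zeta$ such that
\begin{equation}\label{eq:class}
-\frac\sigma2\|\h u-\x\|^2\le\zeta(\h u)-\zeta(\x)-\langle\nabla\zeta(\x),\h u-\x\rangle\le\frac L2\|\h u-\x\|^2\qquad\forall\,\h u,\x .
\end{equation}
\end{definition}

Each symmetric positive semidefinite matrix $C$ defines a splitting
\begin{equation}\label{eq:split}
\zeta=f+g,\qquad f(\x)\triangleq\tfrac12\langle\x,C\x\rangle,\qquad g\triangleq\zeta-f,
\end{equation}
in which $f$ is convex and $g$ is weakly convex with modulus $\sigma+\|C\|$.

\subsection{Linearized ADMM}

Apply ADMM with penalty $\rho>0$ to $\min\{f(\z)+g(\x):\x=\z\}$, and replace $g$ by its linearization at $\x^t$. This gives the scheme of \cite[Appendix A.2]{MKLA}:
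\begin{equation}\label{eq:ladmm}
\left\{\begin{array}{l}
\x^{t+1}=\z^t-\h v^t-\rho^{-1}\nabla g(\x^t),\\[2pt]
\z^{t+1}=\argmin_{\z}\ f(\z)+\frac\rho2\|\x^{t+1}-\z+\h v^t\|^2,\\[2pt]
\h v^{t+1}=\h v^t+\x^{t+1}-\z^{t+1}.
\end{array}\right.
\end{equation}
We always initialize it by $\z^0=\x^0$ and $\h v^0=\nabla f(\z^0)/\rho$, and we write $\G^t\triangleq\nabla\zeta(\x^t)$. For $C=0$, the scheme is gradient descent with stepsize $1/\rho$.

\subsection{Momentum form}

We use orthonormal coordinates in which $C$ is diagonal. Plain letters denote a single coordinate of a vector.

\begin{definition}[regular weights]
A real sequence $(h_k)_{k\ge0}$ is regular if its partial sums $H_t\triangleq\sum_{k=0}^th_k$ satisfy $0<H_j\le2H_t$ whenever $j\le t$. The momentum method with weights $(h_k)$ is
\begin{equation}\label{eq:kernel}
x^{t+1}=x^t-\sum_{k=0}^th_kG^{t-k}.
\end{equation}
\end{definition}

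Nonnegative weights with $h_0>0$ are regular. Examples are heavy ball, with $h_k=\alpha\beta^k$, and Nesterov's method with constant momentum, with $h_0=\alpha(1+\beta)$ and $h_k=\alpha\beta^{k+1}$ for $k\ge1$.

\begin{proposition}\label{prop:momentum}
Consider a coordinate in which $C$ has eigenvalue $c$. Let $m\triangleq c/\rho$, $\beta\triangleq m^2/(1+m)$, $p^0\triangleq0$, and $p^t\triangleq z^t-z^{t-1}$. Then
\begin{equation}\label{eq:momentum}
x^t=z^t+mp^t,\qquad p^{t+1}=\beta p^t-\frac{G^t}{\rho(1+m)}.
\end{equation}
Moreover, \eqref{eq:kernel} holds with the regular weights
\begin{equation}\label{eq:weights}
h_0=\frac1\rho,\qquad h_k=\frac{m(m-1)}{\rho(1+m)}\,\beta^{k-1}\quad(k\ge1).
\end{equation}
\end{proposition}

\begin{proof}
The optimality condition of the $\z$-subproblem and the initialization give $v^t=mz^t$ for all $t$. The $\h v$-update then reads $x^{t+1}=z^{t+1}+mp^{t+1}$, and the $\x$-update reads
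\[
x^{t+1}=z^t+m(x^t-z^t)-G^t/\rho=z^t+m^2p^t-G^t/\rho .
\]
Comparing the two expressions proves \eqref{eq:momentum}. We also obtain $x^{t+1}-x^t=m(m-1)p^t-G^t/\rho$, and unrolling the recursion for $p^t$ gives \eqref{eq:weights}.

If $m\ge1$, the weights are nonnegative. If $m<1$, then $h_k\le0$ for $k\ge1$ and
\begin{equation}\label{eq:tail}
\rho\sum_{k\ge1}|h_k|=\frac{m(1-m)}{1+m(1-m)}\le\frac15 ,
\end{equation}
so $\frac45\le\rho H_t\le1$. In both cases the weights are regular.
\end{proof}

The recursion \eqref{eq:momentum} belongs to the three-parameter family of momentum methods in \cite{LRP}. Its momentum $\beta$ equals one exactly when $m^2=1+m$, that is, when $m$ is the golden ratio $\varphi\triangleq(1+\sqrt5)/2$.

\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:measure} introduces two measures of stationarity. Section~\ref{sec:upper} bounds both of them when $m$ is slightly below $\varphi$. Section~\ref{sec:lower} proves matching lower bounds for the gradient norm.

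\subsection{Measuring stationarity}\label{sec:measure}

We make two assumptions throughout this section.
\begin{enumerate}
\item[(A1)] The objective $\zeta$ belongs to $\mathcal F(\sigma,L)$.
\item[(A2)] The value $\zeta_*\triangleq\inf\zeta$ is finite, and $\zeta(\x^0)-\zeta_*\le\Delta$.
\end{enumerate}

\begin{definition}[worst-case gradient residual]
For $T\ge1$, let
\[
\mathcal R_T(C,\rho)\triangleq\sup\ \min_{0\le t<T}\|\nabla\zeta(\x^t)\|^2,
\]
where the supremum is over all $\zeta$ and $\x^0$ satisfying (A1)--(A2), and the iterates are generated by \eqref{eq:split}--\eqref{eq:ladmm}.
\end{definition}

The second measure is the usual one in weakly convex optimization \cite{DD}.

\begin{definition}[Moreau residual]
For $\sigma>0$, let $P(\x)\triangleq\argmin_{\h u}\{\zeta(\h u)+\sigma\|\h u-\x\|^2\}$ and
\[
\Res(\x)\triangleq2\sigma\|\x-P(\x)\|=\|\nabla\zeta(P(\x))\|.
\]
\end{definition}

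This is the norm of the gradient of the Moreau envelope with parameter $1/(2\sigma)$. Since $\nabla\zeta+2\sigma I$ is $\sigma$-strongly monotone, $P$ is $2$-Lipschitz, and hence $\Res$ is $6\sigma$-Lipschitz.

Dividing $\zeta$, $C$, and $\rho$ by $L$ does not change the iterates. We therefore take $L=1$ in all lemmas and proofs of this section, and restore $L$ in the theorems and remarks.

\subsection{Convergence of LADMM near the golden ratio}\label{sec:upper}

We choose the parameters
\begin{equation}\label{eq:param}
C=LI,\qquad \rho=\rho_\theta\triangleq\frac L2\Big(\sqrt{1+\frac4{1-\theta}}-1\Big),\qquad 0<\theta\le\frac1{10},\qquad\sigma\le\theta L .
\end{equation}
Then $\beta=1-\theta$ in every coordinate, and $\rho_\theta\in(L/\varphi,\,2L/3]$. Thus $m\in[3/2,\varphi)$, and $\lambda\triangleq m-1$ satisfies
\begin{equation}\label{eq:lambda}
\frac12\le\lambda<\frac23,\qquad\beta-\lambda=\frac1{1+m}>\frac13 .
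\end{equation}
Put $\h r^t\triangleq(1-m^{-2})(\x^t-\z^t)$ and $\y^t\triangleq\x^t-\h r^t$. With $L=1$ we have $\rho=1/m$, and Proposition~\ref{prop:momentum} gives
\begin{equation}\label{eq:yr}
\h r^0=\h 0,\qquad\h r^{t+1}=\beta\h r^t-\lambda\G^t,\qquad\y^{t+1}=\x^t-\G^t .
\end{equation}
The two sides of \eqref{eq:class} then yield
\begin{equation}\label{eq:basic}
\zeta(\y^{t+1})\le\zeta(\x^t)-\tfrac12\|\G^t\|^2,\qquad
\zeta(\x^t)\le\zeta(\y^t)+\langle\G^t,\h r^t\rangle+\tfrac\sigma2\|\h r^t\|^2 .
\end{equation}
We begin with an energy estimate of the kind used in \cite{WCP,JNJ}.

\begin{lemma}[Sufficient decrease]\label{lem:energy}
Under \eqref{eq:param}, the quantity $E_t\triangleq\zeta(\y^t)-\zeta_*+\|\h r^t\|^2/(2\beta\lambda)$ is nonincreasing, and
\begin{equation}\label{eq:energy}
\theta\sum_{t\ge0}\|\h r^t\|^2+\frac16\sum_{t\ge0}\|\G^t\|^2\le\Delta .
\end{equation}
\end{lemma}

\begin{proof}
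Add the inequalities \eqref{eq:basic} and expand $\|\h r^{t+1}\|^2$. The inner products cancel, leaving
\[
E_{t+1}-E_t\le-\Big(\frac{1-\beta^2}{2\beta\lambda}-\frac\sigma2\Big)\|\h r^t\|^2-\frac{\beta-\lambda}{2\beta}\|\G^t\|^2 .
\]
We have $(1-\beta^2)/(2\beta\lambda)\ge\theta/\lambda\ge3\theta/2$ and $\sigma\le\theta$. By \eqref{eq:lambda}, the right side is therefore at most $-\theta\|\h r^t\|^2-\frac16\|\G^t\|^2$. Now sum over $t$, using $E_0\le\Delta$ and $E_t\ge0$.
\end{proof}

Lemma~\ref{lem:energy} gives only the rate of gradient descent. To improve on it, we measure the objective against a moving average of past linearizations. This removes the part of the decrease that is due to steady motion downhill. Following the idea of Nesterov's estimate sequences \cite{Nes}, define affine functions by
\[
M_0\equiv\zeta_*,\qquad M_{t+1}(\h u)\triangleq\beta M_t(\h u)+\theta\big[\zeta(\x^t)+\langle\G^t,\h u-\x^t\rangle\big].
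\]
By \eqref{eq:yr}, their gradients are $\nabla M_t=-(\theta/\lambda)\h r^t$. Set
\[
\Gamma_t\triangleq\zeta(\y^t)-M_t(\y^t),\qquad V_t\triangleq\sum_{j=1}^t\theta\beta^{j-1}\|\y^t-\x^{t-j}\|^2 .
\]
Since $\zeta$ is nonconvex, $M_t$ need not lie below it. The next lemma bounds the excess.

\begin{lemma}\label{lem:model}
Under \eqref{eq:param}, for all $t$ and $\h u$,
\begin{equation}\label{eq:model}
\Gamma_t\ge-\tfrac\sigma2V_t,\qquad M_t(\h u)\le\zeta(\h u)+\sigma\|\h u-\y^t\|^2+\sigma V_t .
\end{equation}
Moreover, $V_t\le2\Delta/\theta^2$ for every $t$, and $\sum_{t\ge0}V_t\le4\Delta/\theta^3$.
\end{lemma}

\begin{proof}
The function $M_t$ is a convex combination of the constant $\zeta_*$, with weight $\beta^t$, and of the linearizations at $\x^{t-j}$, with weights $\theta\beta^{j-1}$. Hence \eqref{eq:class} gives
\[
M_t(\h u)\le\zeta(\h u)+\frac\sigma2\sum_{j=1}^t\theta\beta^{j-1}\|\h u-\x^{t-j}\|^2,
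\]
which implies both inequalities in \eqref{eq:model}.

Let $a_i\triangleq\|\h r^{i+1}\|+\|\G^i\|$. By \eqref{eq:energy} and $\theta\le1/6$, we have $\sum_ia_i^2\le2\Delta/\theta$. Since $\x^{i+1}-\x^i=\h r^{i+1}-\G^i$ and $\y^t-\x^{t-1}=-\G^{t-1}$,
\[
\|\y^t-\x^{t-j}\|^2\le\Big(\sum_{i=t-j}^{t-1}a_i\Big)^2\le j\sum_{i=t-j}^{t-1}a_i^2 .
\]
The bound on $V_t$ follows from $\sum_{j\ge1}\theta\beta^{j-1}j=1/\theta$. For fixed $j$, each $a_i^2$ occurs for at most $j$ values of $t$. The bound on $\sum_tV_t$ therefore follows from $\sum_{j\ge1}\theta\beta^{j-1}j^2\le2/\theta^2$.
\end{proof}

\begin{lemma}\label{lem:second}
Under \eqref{eq:param}, let $\omega\triangleq(\lambda-\theta)/(2\lambda^2)\in(0,1]$ and $W_t\triangleq\Gamma_t+\omega\|\h r^t\|^2$. Then
\begin{equation}\label{eq:second}
W_{t+1}\le W_t-\theta\Gamma_t+\Big(4\theta^2+\frac\sigma2\Big)\|\h r^t\|^2-\frac16\|\G^t\|^2,
\end{equation}
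and $\sum_{t\ge0}\max\{W_t,0\}\le3\Delta/\theta$.
\end{lemma}

\begin{proof}
Write $\h r=\h r^t$ and $\G=\G^t$. Since $\y^{t+1}-\y^t=\h r-\G$,
\[
M_{t+1}(\y^{t+1})=\beta M_t(\y^t)-\frac{\beta\theta}{\lambda}\langle\h r,\h r-\G\rangle+\theta\zeta(\x^t)-\theta\|\G\|^2 .
\]
Apply the first inequality in \eqref{eq:basic}, and then the second one multiplied by $\beta$. This gives
\[
\Gamma_{t+1}\le\beta\Gamma_t+\beta\Big(1-\frac\theta\lambda\Big)\langle\G,\h r\rangle+\beta\Big(\frac\theta\lambda+\frac\sigma2\Big)\|\h r\|^2-\Big(\frac12-\theta\Big)\|\G\|^2 .
\]
By the choice of $\omega$,
\[
\omega\|\h r^{t+1}\|^2=\omega\beta^2\|\h r\|^2-\beta\Big(1-\frac\theta\lambda\Big)\langle\G,\h r\rangle+\frac{\lambda-\theta}2\|\G\|^2 .
\]
In the sum of these two relations, the inner products cancel and the coefficient of $\|\G\|^2$ is $-(\beta-\lambda)/2\le-1/6$. In the coefficient of $\|\h r\|^2$, the terms of first order in $\theta$ also cancel:
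\[
\omega\beta^2+\frac{\beta\theta}\lambda-\omega=\frac\theta\lambda\Big(\frac\theta\lambda-\frac\theta2-\frac{\theta^2}{2\lambda}\Big)\le4\theta^2 .
\]
This proves \eqref{eq:second}.

Since $\theta\omega+4\theta^2+\sigma/2\le2\theta$, it follows that $W_{t+1}\le\beta W_t+2\theta\|\h r^t\|^2$. As $W_0\le\Delta$,
\[
W_t\le\beta^t\Delta+2\theta\sum_{i<t}\beta^{t-1-i}\|\h r^i\|^2 .
\]
The right side is nonnegative, and by \eqref{eq:energy} its sum over $t$ is at most $3\Delta/\theta$.
\end{proof}

\begin{theorem}\label{thm:upper}
If (A1)--(A2) and \eqref{eq:param} hold, then $\nabla\zeta(\x^t)\to\h0$ and $\x^t-\z^t\to\h0$. If $\zeta$ is coercive, the iterates are also bounded. For every $T\ge1$,
\begin{equation}\label{eq:upper}
\mathcal R_T(LI,\rho_\theta)\le48\,\frac{L\Delta}{T}\min\Big\{1,\ \theta+\frac1{\theta T}+\frac\sigma{L\theta^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The two limits and the bound $\min_{t<T}\|\G^t\|^2\le6\Delta/T$ follow from \eqref{eq:energy}. Boundedness follows from $\zeta(\y^t)\le\zeta_*+\Delta$, $\h r^t\to\h0$, and $\h v^t=m\z^t$.

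Multiply \eqref{eq:second} by $t+1$ and sum over $t<T$. Lemmas~\ref{lem:energy}--\ref{lem:second} and the inequality $W_T\ge\Gamma_T\ge-\frac\sigma2V_T$ give
\begin{align*}
\frac16\sum_{t<T}(t+1)\|\G^t\|^2
&\le\sum_{t<T}W_t-TW_T+\frac{T\theta\sigma}2\sum_{t<T}V_t+T\Big(4\theta^2+\frac\sigma2\Big)\sum_{t<T}\|\h r^t\|^2\\
&\le\frac{3\Delta}\theta+T\Delta\Big(\frac\sigma{\theta^2}+\frac{2\sigma}{\theta^2}+4\theta+\frac\sigma{2\theta}\Big)\\
&\le4T\Delta\Big(\theta+\frac1{\theta T}+\frac\sigma{\theta^2}\Big).
\end{align*}
Since $\sum_{t<T}(t+1)\ge T^2/2$, this proves \eqref{eq:upper}.
\end{proof}

The same estimates control the Moreau residual. As in \cite{KMM}, an affine model certifies that a point nearly solves a proximal subproblem. Here the algorithm never forms that subproblem.

\begin{theorem}\label{thm:moreau}
Suppose (A1)--(A2) hold with $0<\sigma\le L/100$. Let $C=LI$ and $\rho=\rho_\theta$ with $\theta=\sqrt{\sigma/L}$. Then
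\[
\sum_{t\ge0}\Res(\x^t)^2\le200\sqrt{\sigma L}\,\Delta .
\]
In particular, at most $200\sqrt{\sigma L}\,\Delta/\epsilon^2$ iterates satisfy $\Res(\x^t)>\epsilon$.
\end{theorem}

\begin{proof}
The conditions \eqref{eq:param} hold. Let $\h u=P(\y^t)$ and $D=\|\h u-\y^t\|$. The problem defining $P$ is $\sigma$-strongly convex, so $\zeta(\y^t)-\zeta(\h u)\ge\frac32\sigma D^2$. On the other hand, \eqref{eq:model} and $\|\nabla M_t\|\le2\theta\|\h r^t\|$ give
\[
\zeta(\y^t)-\zeta(\h u)\le\Gamma_t+2\theta\|\h r^t\|D+\sigma D^2+\sigma V_t .
\]
Using $2\theta\|\h r^t\|D\le\sigma D^2/4+4\theta^2\|\h r^t\|^2/\sigma$ and $\Gamma_t\le W_t$, we obtain
\[
\Res(\y^t)^2=4\sigma^2D^2\le16\big(\sigma W_t+\sigma^2V_t+4\theta^2\|\h r^t\|^2\big).
\]
By Lemmas~\ref{lem:energy}--\ref{lem:second},
\[
\sum_t\Res(\y^t)^2\le16\Big(\frac{3\sigma}\theta+\frac{4\sigma^2}{\theta^3}+4\theta\Big)\Delta=176\sqrt\sigma\,\Delta .
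\]
Finally, $\Res(\x^t)\le\Res(\y^t)+6\sigma\|\h r^t\|$ and $\sum_t36\sigma^2\|\h r^t\|^2\le0.36\sqrt\sigma\,\Delta$. The triangle inequality in $\ell^2$ completes the proof, because $(\sqrt{176}+0.6)^2<200$.
\end{proof}

\begin{remark}
The order in Theorem~\ref{thm:moreau} is optimal as $\epsilon\to0$. Zhou and Gu \cite[Theorem 4.7, with one summand]{ZG} show that linear-span first-order methods need $\Omega(\sqrt{\sigma L}\,\Delta/\epsilon^2)$ gradients to reach $\|\nabla\zeta\|\le\epsilon$ under (A1)--(A2), provided $\epsilon^2\le\sigma\Delta/10^3$. If $\Res(\x)\le\epsilon$, then $O(\sqrt{L/\sigma}\log(L/\sigma))$ accelerated gradient steps on the problem defining $P(\x)$ produce a point with $\|\nabla\zeta\|\le2\epsilon$. This extra cost does not depend on $\epsilon$.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

Our hard objectives are sums of univariate functions, each consisting of a slope followed by a steep wall. If the method moves slowly along the slope, the derivative stays large for many iterations. If it moves quickly, it overshoots into the wall and meets a large derivative there. An overshoot example of this type was used for gradient descent in \cite{KS}, and a new coordinate for each iteration is used in \cite{DS}. Here the balance between the two effects on a concave slope produces the exponent $1/3$.

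Fix regular weights. Let $X_t$ be the iterates of \eqref{eq:kernel}, started at $X_0=0$, on the slope $u\mapsto-u-\sigma u^2/2$. Put
\[
b_t\triangleq1+\sigma X_t,\qquad s_0\triangleq0,\qquad s_t\triangleq X_t-X_{t-1}=\sum_{k=0}^{t-1}h_kb_{t-1-k}\quad(t\ge1).
\]
We say that a set $J$ of indices is \emph{covered at cost $\kappa$} if there is a coercive univariate $\psi\in\mathcal F(\sigma,1)$ such that $\psi(0)-\min\psi\le\kappa$ and the iterates of \eqref{eq:kernel} on $\psi$, started at $0$, satisfy $|\psi'(x^t)|\ge1$ for all $t\in J$.

\begin{lemma}\label{lem:cover}
The following statements hold for regular weights.
\begin{enumerate}
\item[(a)] We have $0<s_j\le2s_t$ for $1\le j\le t$. If the weights are nonnegative, then $s_j\le s_t$.
\item[(b)] For $0\le j\le t$, the set $\{j,\dots,t\}$ is covered at cost $(b_tX_t+b_t^2/2)/b_j^2$.
\item[(c)] If $t\ge1$ and $s_t>b_{t-1}$, then $\{t\}$ is covered at cost $(b_{t-1}X_{t-1}+b_{t-1}^2/2)/(s_t-b_{t-1})^2$.
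\item[(d)] Suppose $\{0,\dots,T-1\}$ is a union of sets that are covered in distinct coordinates, each with its own weights, at total cost $\kappa$. Then some coercive separable $\zeta$ satisfies (A1)--(A2) with $\x^0=\h0$ and has $\min_{t<T}\|\G^t\|^2\ge\Delta/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_0=1$ and $\delta_i=b_i-b_{i-1}=\sigma s_i$ for $i\ge1$. Summation by parts gives $s_{t+1}=\sum_{i=0}^tH_{t-i}\delta_i$. By induction, $\delta_i\ge0$ and $s_{t+1}>0$. Comparing these sums term by term proves (a).

For $a\ge0$, define $\psi_a$ by $\psi_a(0)=0$ and
\[
\psi_a'(u)=\begin{cases}-1+u,&u\le0,\\-1-\sigma u,&0\le u\le a,\\-1-\sigma a+(u-a),&u\ge a.\end{cases}
\]
This function is coercive and lies in $\mathcal F(\sigma,1)$. Its gap $\psi_a(0)-\min\psi_a$ is at most $ab+b^2/2$, where $b=1+\sigma a$. For $a=X_t$ and for $a=X_{t-1}$, the iterates on $\psi_a$ up to time $t$ are $X_0,\dots,X_t$. In the first case $|\psi_a'(X_i)|=b_i\ge b_j$ for $j\le i\le t$. In the second case $\psi_a'(X_t)=s_t-b_{t-1}$.

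For $\tau>0$, the rescaling $\psi\mapsto\tau^2\psi(\cdot/\tau)$ preserves $\mathcal F(\sigma,1)$. It multiplies the iterates and their derivatives by $\tau$, and the gap by $\tau^2$. This proves (b) and (c). For (d), add the covering functions, put $u^2/2$ in each unused coordinate, and rescale with $\tau^2=\Delta/\kappa$.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:minimax}
Let $n\ge T\ge1$, $0\le\sigma\le L$, and $\eta\triangleq\max\{T^{-1/2},(\sigma/L)^{1/3}\}$. Then
\begin{equation}\label{eq:minimax}
\frac1{162}\,\frac{L\Delta}T\,\eta\ \le\ \inf_{C\succeq0,\ \rho>0}\mathcal R_T(C,\rho)\ \le\ 144\,\frac{L\Delta}T\,\eta .
\end{equation}
The upper bound is attained by $(C,\rho)=(LI,\rho_\eta)$ if $\eta\le1/10$, and by $(C,\rho)=(0,L)$ otherwise. The lower bound holds for every method that has the form \eqref{eq:kernel} with regular weights in each coordinate, even on coercive separable objectives.
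\end{theorem}

\begin{proof}
If $\eta\le1/10$, then $\theta=\eta$ satisfies \eqref{eq:param}, and each of the three terms in \eqref{eq:upper} is at most $\eta$. If $\eta>1/10$, gradient descent with stepsize one gives $\mathcal R_T\le2\Delta/T\le20\eta\Delta/T$. This proves the upper bound.

For the lower bound, Proposition~\ref{prop:momentum} shows that it suffices to treat regular weights. We have $\eta\le1$, $T\ge\eta^{-2}$, and $\sigma\le\eta^3$, and at least one of the last two inequalities is an equality. For $j\le t<T$, Lemma~\ref{lem:cover}(a) gives $X_j\le2Ts_t$, and by definition $\sigma X_j\le b_j$. Hence
\begin{equation}\label{eq:X}
X_j\le\max\{2s_t/\eta^2,\ b_j/\eta^3\}\qquad(j\le t<T).
\end{equation}

We cover the indices backward, starting from $T-1$. Let $t$ be the largest index not yet covered. Take an unused coordinate and form the sequences $X$, $b$, and $s$ from its weights.

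\emph{Case 1: $t\ge1$ and $\eta s_t>2b_{t-1}$.} Then $s_t-b_{t-1}\ge s_t/2$, and \eqref{eq:X} gives
\[
b_{t-1}X_{t-1}+\tfrac12b_{t-1}^2\le\Big(\frac1\eta+\frac18\Big)s_t^2 .
\]
By Lemma~\ref{lem:cover}(c), the index $t$ is covered at cost $5/\eta$.

\emph{Case 2: otherwise.} Then $\eta s_t\le2b_t$. Let $k=\min\{t,\lfloor1/(8\eta^2)\rfloor\}$. By Lemma~\ref{lem:cover}(a),
\[
b_t-b_{t-k}\le2\sigma ks_t\le4\eta^2k\,b_t\le b_t/2 .
\]
Also, \eqref{eq:X} gives $X_t\le4b_t/\eta^3$. By Lemma~\ref{lem:cover}(b), the block $\{t-k,\dots,t\}$ is covered at cost $18/\eta^3$. If the block does not contain $0$, it has more than $1/(8\eta^2)$ elements, so it costs at most $144/\eta$ per index. If it contains $0$, it is the last block, and it costs at most $18T/\eta$.

The procedure uses at most $T$ coordinates, and its total cost is at most $162T/\eta$. Lemma~\ref{lem:cover}(d) completes the proof.
\end{proof}

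Solving \eqref{eq:minimax} for $T$ gives the complexity stated in the abstract, for $\epsilon^2\le L\Delta$. When $T\ge(L/\sigma)^{2/3}$, the parameters in Theorem~\ref{thm:minimax} do not depend on $T$. We next show that Theorem~\ref{thm:upper} is sharp for each individual penalty.

\begin{theorem}\label{thm:each}
If $n\ge T\ge1$ and \eqref{eq:param} holds, then
\[
\mathcal R_T(LI,\rho_\theta)\ge\frac1{1221}\,\frac{L\Delta}{T}\min\Big\{1,\ \theta+\frac1{\theta T}+\frac\sigma{L\theta^2}\Big\}.
\]
\end{theorem}

\begin{proof}
The weights are $h_0=1+\lambda$ and $h_k=\lambda\beta^k$, so $H_t=1+\lambda\sum_{k=0}^t\beta^k$. By \eqref{eq:lambda} and $\beta^i\ge1-i\theta$,
\begin{equation}\label{eq:H}
H_t\le1/\theta\quad\text{for all }t,\qquad H_{k-1}\ge k/4\quad\text{for }1\le k\le1/\theta .
\end{equation}
First apply Lemma~\ref{lem:cover}(b) with $\sigma$ replaced by $0$, which is allowed because $\mathcal F(0,1)\subset\mathcal F(\sigma,1)$. On this linear slope $b_t=1$ and $s_t=H_{t-1}$. All indices below $T$ are thus covered at cost $T/\theta$, and
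\begin{equation}\label{eq:drift}
\mathcal R_T\ge\theta\Delta/T .
\end{equation}

Now return to the slope with modulus $\sigma$, and cover each index in its own coordinate. The index $0$ costs $1/2$. For $1\le t<T$, we have $s_t\ge h_0b_{t-1}\ge\frac32b_{t-1}$. By Lemma~\ref{lem:cover}(c), the index $t$ costs at most $9Q_t+2$, where $Q_t\triangleq b_{t-1}X_{t-1}/s_t^2$.

Let $\mu=\max\{\theta,\sqrt\sigma\}$ and $K=\lfloor1/\mu\rfloor$. Since $1/\mu>3$, we have $K\ge3/(4\mu)$. For $k=\min\{t,K\}$, Lemma~\ref{lem:cover}(a) and \eqref{eq:H} give
\[
s_t\ge H_{k-1}b_{t-k}\ge\frac k4\,(b_{t-1}-\sigma ks_t).
\]
As $\sigma k^2\le1$, it follows that $b_{t-1}/s_t\le5/k$. We also have $X_{t-1}\le ts_t$ and $\sigma X_{t-1}\le b_{t-1}$. Therefore $Q_t\le5$ if $t\le K$, and
\[
Q_t\le\min\Big\{\frac{5T}K,\frac{25}{\sigma K^2}\Big\}\le45\min\Big\{\mu T,\frac{\mu^2}\sigma\Big\}\qquad\text{if }t>K,
\]
with the convention $1/0=\infty$. Both when $\sigma>\theta^2$ and when $\sigma\le\theta^2$, we obtain $Q_t\le45B$, where $B\triangleq\max\{1,\min\{\theta T,\theta^2/\sigma\}\}$. The total cost is at most $407BT$, so
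\[
\mathcal R_T\ge\frac\Delta{407\,T}\min\Big\{1,\ \max\Big\{\frac1{\theta T},\frac\sigma{\theta^2}\Big\}\Big\}.
\]
Combine this with \eqref{eq:drift}, and use that the largest of three nonnegative numbers is at least one third of their sum.
\end{proof}

\begin{remark}
The two measures of stationarity call for different penalties. At $\theta=\sqrt{\sigma/L}$, the Moreau residual decays at the optimal rate. Yet Theorem~\ref{thm:each} shows that, at this penalty, the worst-case gradient norm at the iterates has the same order as for gradient descent. For the gradient norm, the best choice for large $T$ is $\theta\asymp(\sigma/L)^{1/3}$.
\end{remark}

\begin{remark}
Acceleration requires leaving the customary range $\rho\ge\|C\|=\mathrm{Lip}_{\nabla f}$. In that range $m\le1$ and $H_t\le1/\rho$. If $\rho>L/2$, the argument for \eqref{eq:drift} gives $\mathcal R_T\ge L\Delta/(2T)$. If $\rho\le L/2$, consider \eqref{eq:momentum} on $Lu^2/2$. The characteristic polynomial of the recursion for $z^t$, normalized to have leading coefficient $1+m$, takes the value $2(1+m+m^2)-(1+2m)L/\rho\le0$ at $-1$. It thus has a root in $(-\infty,-1]$, and the iterates do not converge from any $x^0\ne0$.
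\end{remark}

\section{Case study: the Three-Hump Camel function}\label{sec:camel}

The experiment in \cite{MKLA} that motivated our question uses
\[
\zeta(\x)=q(x_1)+x_1x_2+x_2^2,\qquad q(u)=2u^2-1.05u^4+u^6/6,
\]
with $C=\operatorname{diag}(4,2)$, $\rho=100$, and $\x^0\in[-2,2]^2$. Here $m\le0.04$, so by Proposition~\ref{prop:momentum} the method is a small perturbation of gradient descent with stepsize $0.01$. Although $\nabla\zeta$ is not globally Lipschitz, this is enough to prove the convergence that was observed there.

\begin{proposition}
With these data and the initialization of Section~\ref{sec:form}, the iterates $\x^t$ of \eqref{eq:ladmm} converge to a stationary point of $\zeta$.
\end{proposition}

\begin{proof}
Outside $[-2.5,2.5]$, replace $q$ by its second-order Taylor polynomials at $\pm2.5$. Call the resulting functions $\tilde q$ and $\tilde\zeta$. Since $\tilde q''\le121$, we have $\nabla^2\tilde\zeta\preceq122I$. Moreover,
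\[
\tilde\zeta(\x)=\tilde q(x_1)-x_1^2/4+(x_2+x_1/2)^2 .
\]
The even function $\tilde q(u)-u^2/4$ exceeds $10.6$ at $u=2.5$ and increases to infinity beyond that point. Thus $\tilde\zeta$ is coercive, and $\tilde\zeta>10.6$ wherever $|x_1|\ge2.5$. On $[-2,2]$ we have $q\le2$, so $\tilde\zeta(\x^0)\le10$.

Run the method on $\tilde\zeta$, and write $\x^{t+1}-\x^t=-(\G^t+\h e^t)/100$. By \eqref{eq:tail} and Young's convolution inequality, $\sum_{t<T}\|\h e^t\|^2\le0.04^2\sum_{t<T}\|\G^t\|^2$. Summing the descent lemma gives
\[
\tilde\zeta(\x^T)-\tilde\zeta(\x^0)\le\frac{-0.96+0.61\cdot1.04^2}{100}\sum_{t<T}\|\G^t\|^2\le-0.003\sum_{t<T}\|\G^t\|^2 .
\]
The iterates therefore remain in a bounded subset of $\{|x_1|<2.5\}$, so they coincide with the iterates for $\zeta$. Furthermore, $\G^t\to\h0$ and $\x^{t+1}-\x^t\to\h0$. The set of cluster points is thus connected and consists of stationary points. These satisfy $x_2=-x_1/2$ and $q'(x_1)=x_1/2$, so they are finite in number, and the sequence converges.
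\end{proof}

\section{Conclusion}\label{sec:conc}

The choice of splitting changes the order of complexity of LADMM. With the convex term $\frac L2\|\x\|^2$ and a fixed penalty slightly above $L/\varphi$, the method reaches a gradient of norm $\epsilon$ in $O(\sigma^{1/3}L^{2/3}\Delta/\epsilon^2+(L\Delta/\epsilon^2)^{2/3})$ iterations. No quadratic splitting improves this order, and neither does any momentum method with constant nonnegative weights. For the Moreau residual, the same algorithm with another fixed penalty attains the optimal order $\sqrt{\sigma L}\,\Delta/\epsilon^2$.

The analysis requires a smooth objective and known bounds $\sigma$ and $L$. It does not cover nonsmooth penalties such as the logarithmic regularizer of \cite{MKLA}. Whether a splitting can accelerate LADMM in that setting remains open.

\end{document}
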